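# How Far Can the Minimal Trace Principle Be Improved? Tight Bounds on Matrix Splitting Rules for Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Zhu, Luo and Toh relax the quadratic assignment problem with $n\times n$ data $(A,B)$ by splitting $B$ according to a minimal trace principle, which does not look at $A$. We determine how close such a rule can come to the best splitting for the instance. We work in their basic model and measure a relaxation by its width, the length of the interval of objective values that it allows. The minimal trace splitting, applied after the standard reduction of $B$, loses a factor $\Theta(n^{1/2})$ in the worst case. A new rule, defined by auxiliary semidefinite programs, loses $O(n^{1/4})$, and every rule that sees only $B$ loses $\Omega(n^{1/4})$. We then let the rule return a fixed number $k\ge2$ of splittings. The optimal loss, in the limit superior as $n\to\infty$, has exponent $\Theta(1/\sqrt k)$ if the relaxations are intersected and $\Theta(1/\log k)$ if they are solved separately. These two lower bounds persist when the entrywise and row-norm cuts of the full models are added.

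**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Programming (SDP), Matrix Splitting, Minimal Trace Principle, Lower Bound.

## 1 Introduction

For real symmetric $n\times n$ matrices $A$ and $B$, the quadratic assignment problem (QAP) is
$$\min_{X\in\Pi}\operatorname{Tr}(AXBX^T),$$
where $\Pi$ is the set of permutation matrices.

Strong bounds come from the semidefinite relaxation of [15], which underlies recent work on exact solution [4, 10] but has a matrix variable of order about $n^2$. Smaller relaxations include that of [6] and the matrix splitting relaxations of [11, 13]. The latter write $B=B_1-B_2$ with $B_1,B_2$ positive semidefinite (PSD) and relax the two terms separately.

Peng, Zhu, Luo and Toh [14] asked which splitting should be used. They showed that removing a common PSD part of $B_1$ and $B_2$ cannot weaken their basic model, and derived three splittings by trace minimization. They left open how to find the strongest one. They also reported that intersecting two of their relaxations usually gains little.

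Their non-redundant splittings correspond to the undominated d.c. decompositions of [3]; see also [1]. Anstreicher [2] showed that a large class of d.c. bounds is dominated by a lifted relaxation. These are dominance results. We know of no earlier estimate of how much a splitting rule for the QAP can lose against the best splitting.

In this paper we give such estimates. A *rule* selects one or more splittings from $B$ alone. Its *loss* is the worst ratio between the width of its relaxation and the width of the basic model for the best splitting chosen with knowledge of $A$. Measuring by the range of the objective is customary in nonconvex quadratic optimization [12].

Our first result is that the best possible loss for one splitting is $\Theta(n^{1/4})$. It is attained by minimizing a weighted sum of the sorted diagonal entries. Minimizing the trace, after reducing $B$, loses $\Theta(n^{1/2})$. We give an instance on which a non-redundant splitting is exact, while the basic bounds from all three splittings of [14] miss the optimum by a factor $\Omega(\sqrt n)$. If $B$ has zero diagonal and zero row sums, and the comparison is with splittings $B=B_1-B_2$, both exponents also hold for the lower bounds themselves.

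Secondly, we show that intersecting relaxations is exponentially more economical than solving them separately. A loss of $O(n^{\varepsilon})$, for small fixed $\varepsilon$, requires $\Theta(\varepsilon^{-2})$ splittings in one model, and $2^{\Theta(1/\varepsilon)}$ splittings in separate models.

Thirdly, we prove the lower bounds for several splittings in the presence of all the cuts in [14, Section 4]. So with any fixed number of splittings chosen from $B$, the full model can be polynomially weaker than the basic model of one well-chosen splitting.

Small families of solutions that serve many ordered norms are known as portfolios [5, 8, 9]. Our upper bound for separate models adapts the rounding argument of [5, 9]. The lower bounds in [9] concern other feasible sets. The function $\psi$ below is a local max norm in the sense of [7].

The paper is organized as follows. Section 2 proves a comparison theorem for splittings. Section 3 treats one splitting and Section 4 treats several. Section 5 concludes, and Appendix 1 proves a lifting lemma.

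Throughout, $n\ge8$, $e$ is the all-ones vector, $e_j$ is a unit vector, $E=ee^T$ and $P=I-E/n$. The set of doubly stochastic matrices is $\mathcal D$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. We write $\operatorname{diag}(M)$ for the diagonal of $M$ and $\operatorname{Diag}(d)$ for the diagonal matrix with diagonal $d$. For real $s\in[1,n]$ and a vector $m\ge0$, put
$$\mathcal W_s=\{w:0\le w\le e,\ e^Tw\le s\},\qquad \tau_s(m)=\max_{w\in\mathcal W_s}w^Tm,\qquad \bar m=e^Tm/n.$$
For integer $s$, $\tau_s(m)$ is the sum of the $s$ largest entries. Note that $\tau_s(Xm)\le\tau_s(m)$ for $X\in\mathcal D$. Implied constants are absolute unless indicated by a subscript.

## 2 Comparing Matrix Splittings

We start with a definition that covers all three schemes of [14].

**Definition 2.1.** *A splitting of $B$ is a tuple $\sigma=(B_1,B_2,u,d)$ with*
$$B=B_1-B_2+ue^T+eu^T+\operatorname{Diag}(d),\qquad B_1,B_2\succeq0.$$
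*It is pure if $u=d=0$. It is non-redundant if no nonzero $R\succeq0$ satisfies both $R\preceq B_1$ and $R\preceq B_2$. Its basic model $\mathcal F(\sigma)$ consists of the pairs $(X,Y)$ with $X\in\mathcal D$ such that, for some $Y_1,Y_2$,*
$$Y=Y_1-Y_2+Xue^T+eu^TX^T+\operatorname{Diag}(Xd),$$
$$Y_i\succeq XB_iX^T,\quad \operatorname{diag}(Y_i)=X\operatorname{diag}(B_i),\quad Y_ie=XB_ie\qquad(i=1,2).$$

This set is convex and contains $(X,XBX^T)$ for $X\in\Pi$. Hence every $X\in\mathcal D$ occurs in it.

Let $\mu(A,\sigma)$ be the minimum of $\operatorname{Tr}(AY)$ over $\mathcal F(\sigma)$. The *width* $\omega(A,\sigma)$ is the maximum minus the minimum, and $\omega^*(A,B)=\inf_\sigma\omega(A,\sigma)$. For a set $\Sigma$ of splittings, $\omega(A,\Sigma)$ is the width over $\bigcap_{\sigma\in\Sigma}\mathcal F(\sigma)$.

A rule $B\mapsto\Sigma$ has *joint loss* at most $\lambda$ if $\omega(A,\Sigma)\le\lambda\omega^*(A,B)$ for all $A,B$ of order $n$. Its *separate loss* is defined in the same way using $\min_{\sigma\in\Sigma}\omega(A,\sigma)$. For one splitting the two coincide.

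Call a symmetric matrix *reduced* if its diagonal and row sums vanish, and let $M^\circ$ be the orthogonal projection of $M$ onto the reduced matrices. The orthogonal complement consists of the matrices $ue^T+eu^T+\operatorname{Diag}(d)$. On $\mathcal F(\sigma)$ we have $Ye=XBe$ and $\operatorname{diag}(Y)=X\operatorname{diag}(B)$. Therefore
$$\operatorname{Tr}(AY)=\operatorname{Tr}(A^\circ Y^\circ)+\ell(X),\tag{1}$$
where $\ell$ is linear and independent of $\sigma$. If $B^\circ=0$, the choice $B_1=B_2=0$ is exact. Our rules make this choice, and from now on we assume $B^\circ\ne0$.

Put $m_i=\operatorname{diag}(PB_iP)$. For a feasible point, the matrices $V_i=PY_iP$ satisfy
$$V_i\succeq0,\qquad V_ie=0,\qquad \operatorname{diag}(V_i)=Xm_i,\qquad Y^\circ=(V_1-V_2)^\circ.\tag{2}$$
We also use the linear map
$$\Lambda(v)=\frac n{n-2}\,P\operatorname{Diag}\Big(v-\frac{e^Tv}{n(n-1)}e\Big)P.$$
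Direct computation gives $\operatorname{diag}\Lambda(v)=v$, $\Lambda(v)e=0$ and $\Lambda(v)^\circ=0$.

**Lemma 2.2.** *Let $\Gamma$ be the maximum of $|\operatorname{Tr}(A^\circ V)|$ over $i\in\{1,2\}$, $X\in\mathcal D$ and $V\succeq0$ with $\operatorname{diag}(V)\le Xm_i$. Then:*

*(i) $\Gamma\le8\,\omega(A,\sigma)$;*

*(ii) if $B$ is reduced and $\sigma$ is pure, then $\omega(A,\sigma)\le-512\,\mu(A,\sigma)$.*

*Proof.* Let $(i,X,V)$ attain $\Gamma$. Put $X_\varepsilon=\varepsilon X+(1-\varepsilon)E/n$ with $0<\varepsilon\le1/2$. The matrix $Y_j=X_\varepsilon B_jX_\varepsilon^T+Z_j$ is feasible exactly when $Z_j\succeq0$, $Z_je=0$ and
$$\operatorname{diag}(Z_j)=v_j:=X_\varepsilon\operatorname{diag}(B_j)-\operatorname{diag}(X_\varepsilon B_jX_\varepsilon^T).$$
Each entry of $v_j$ is a variance of Gram vectors of $B_j$, so replacing $B_j$ by $PB_jP$ leaves it unchanged. By convexity, $\operatorname{diag}(XPB_jPX^T)\le Xm_j$. Thus
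$$v_j=X_\varepsilon m_j-\varepsilon^2\operatorname{diag}(XPB_jPX^T)\ge\tfrac\varepsilon2Xm_j+\tfrac12\bar m_je,\qquad e^Tv_j\le n\bar m_j.$$
Centering the Gram vectors of $V$ gives $\operatorname{diag}(PVP)\le2Xm_i+2\bar m_ie$. So $v'=v_i-\frac\varepsilon4\operatorname{diag}(PVP)\ge\frac14\bar m_ie$. As $n\ge5$, the matrices $\Lambda(v_j)$ and $\Lambda(v')$ are PSD.

Hence $Z_j=\Lambda(v_j)$, $j=1,2$, is feasible. It stays feasible when $Z_i$ is replaced by $\frac\varepsilon4PVP+\Lambda(v')$. This changes the objective by $\varepsilon\Gamma/4$ in absolute value, and $\varepsilon=1/2$ gives (i).

In case (ii) we have $m_1=m_2$ and $\ell=0$. We may therefore choose $i$ so that the replacement decreases the objective. Before the replacement the objective is $\varepsilon^2\operatorname{Tr}(A^\circ XBX^T)\le2\varepsilon^2\Gamma$. Taking $\varepsilon=1/16$ gives $\mu\le-\Gamma/128$. Finally $\omega\le4\Gamma$ by (2). □

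For $a,b\in[1,n]$ define
$$g_\sigma(a,b)=\sum_{i=1}^2\sqrt{\tau_a(m_i)\tau_b(m_i)},\qquad
\psi_Y(a,b)=\max_{w\in\mathcal W_a,\,w'\in\mathcal W_b}\big\|\operatorname{Diag}(w)^{1/2}Y^\circ\operatorname{Diag}(w')^{1/2}\big\|_*,$$
and write $\psi=\psi_B$.

**Lemma 2.3.** *If $(X,Y)\in\mathcal F(\sigma)$, then $\psi_Y\le3g_\sigma$. In particular, $0<\psi\le3g_\sigma$ for every splitting $\sigma$.*

*Proof.* For $V\succeq0$, factoring $V=V^{1/2}V^{1/2}$ and using the Cauchy–Schwarz inequality gives
$$\big\|\operatorname{Diag}(w)^{1/2}V\operatorname{Diag}(w')^{1/2}\big\|_*\le\sqrt{w^T\operatorname{diag}(V)\cdot w'^T\operatorname{diag}(V)}.\tag{3}$$
Let $v=Xm_i$. Then
$$V_i^\circ=V_i-\Lambda(v)=\Big(V_i+\frac{e^Tv}{(n-1)(n-2)}P\Big)-\frac n{n-2}P\operatorname{Diag}(v)P.$$
Both terms are PSD with diagonal $v+\bar ve/(n-2)$, and $\tau_s$ of this vector is at most $\frac43\tau_s(m_i)$. Apply (3) to the four resulting terms of $Y^\circ$. □

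The next theorem is the source of all our upper bounds.

**Theorem 2.4.** *Let $r>1$ and $\mathcal G_r=\{1,r,r^2,\dots\}\cap[1,n]$. For every $A$, every splitting $\sigma$ of $B$ and every nonempty finite set $\Sigma$ of splittings of $B$,*
$$\omega(A,\Sigma)\le\Big(33+384\,r\sum_{a,b\in\mathcal G_r}\ \min_{\sigma'\in\Sigma}\frac{g_{\sigma'}(a,b)}{g_\sigma(a,b)}\Big)\,\omega(A,\sigma).$$

*Proof.* Let $m_i$, $\Gamma$ and $\omega$ refer to $\sigma$. For fixed $X$, SDP duality gives
$$\max\{\operatorname{Tr}(A^\circ V):V\succeq0,\ \operatorname{diag}(V)\le Xm_i\}=\inf\{h^TXm_i:h\ge0,\ \operatorname{Diag}(h)\succeq A^\circ\},$$
since the right side is strictly feasible. By the minimax theorem, $\inf_h\max_Xh^TXm_i\le\Gamma$. The infimum is attained, because the objective is coercive unless $m_i=0$. Adding the minimizers for $A^\circ$ and $-A^\circ$, we get $h_i\ge0$ with
$$-\operatorname{Diag}(h_i)\preceq A^\circ\preceq\operatorname{Diag}(h_i),\qquad h_i^TXm_i\le2\Gamma\quad(X\in\mathcal D).$$

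Sort $h_i$ in decreasing order. If index $j$ has position at least $s$, matching the largest entries of $h_i$ and $m_i$ shows that $(h_i)_j\tau_s(m_i)\le2\Gamma$. For $a\in\mathcal G_r$, let $S_a$ consist of the indices for which the smaller of their two positions lies in $[a,ra)$. These sets partition the indices, and $|S_a|\le2ra$.

For each $i$ we have $A^\circ=\operatorname{Diag}(h_i)^{1/2}K_i\operatorname{Diag}(h_i)^{1/2}$ with $\|K_i\|\le1$. Hence the submatrices of $A^\circ$ satisfy
$$\|A^\circ[S_a,S_b]\|\,g_\sigma(a,b)\le4\Gamma\le32\omega.$$

Now let $(X,Y)$ be feasible for all $\sigma'\in\Sigma$. The indicator of $S_a$, divided by $2r$, lies in $\mathcal W_a$. So Lemma 2.3 gives $\|Y^\circ[S_a,S_b]\|_*\le6r\min_{\sigma'}g_{\sigma'}(a,b)$. Summing over blocks,
$$|\operatorname{Tr}(A^\circ Y^\circ)|\le192\,r\omega\sum_{a,b}\min_{\sigma'}\frac{g_{\sigma'}(a,b)}{g_\sigma(a,b)}.$$
By (1) and (2) applied to $\sigma$, the range of $\ell$ on $\mathcal D$ has length at most $\omega+4\Gamma\le33\omega$. The theorem follows from (1). □

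## 3 Rules with One Splitting

In this section we analyze the minimal trace principle, improve it, and show that no further improvement in order is possible.

The function $\psi$ is symmetric and nondecreasing in each argument. Moreover,
$$\psi(a,b)/\sqrt a\ \text{ is nonincreasing in }a,\tag{4}$$
because $(a'/a)\mathcal W_a\subseteq\mathcal W_{a'}$ for $a'\le a$.

A pure splitting of $B^\circ$ gives a splitting $\sigma$ of $B$, with $u,d$ accounting for $B-B^\circ$. If also $B_1e=B_2e=0$, then $m_1=m_2$ and
$$g_\sigma(a,b)=\sqrt{\tau_a(m)\tau_b(m)},\qquad m=\operatorname{diag}(B_1+B_2).\tag{5}$$

### 3.1 The minimal trace splitting

The pure splitting of least trace is the orthogonal splitting into positive and negative spectral parts [14, Theorem 2.6].

**Theorem 3.1.** *The orthogonal splitting of $B^\circ$ has loss $O(\sqrt n)$.*

*Proof.* Call this splitting $\sigma'$. Here $B_1+B_2=B^\circ\operatorname{sgn}(B^\circ)$. For $w\in\mathcal W_s$ we get $w^Tm\le\|\operatorname{Diag}(w)B^\circ\|_*\le\psi(s,n)$. By (4), (5) and Lemma 2.3, every splitting $\sigma$ satisfies
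$$g_{\sigma'}(a,b)\le\sqrt{\psi(a,n)\psi(b,n)}\le\sqrt n\,(ab)^{-1/4}\psi(a,b)\le3\sqrt n\,(ab)^{-1/4}g_\sigma(a,b).$$
Apply Theorem 2.4 with $r=2$. □

### 3.2 The balanced splitting

For $s\in\mathcal G_2$, put $q_s=s^{1/4}n^{-1/8}\psi(\sqrt n,s)$. We replace the trace by the objective of the auxiliary problem
$$\min\ \sum_{s\in\mathcal G_2}\frac{\tau_s(\operatorname{diag}(B_1+B_2))}{q_s}\qquad\text{s.t.}\quad B_1-B_2=B^\circ,\quad B_i\succeq0,\quad B_ie=0.\tag{6}$$
A *balanced splitting* is a minimizer of (6) with least trace. It is non-redundant, since removing a common PSD part lowers the trace and does not increase the objective.

Problem (6) is an SDP. So is the computation of each weight, because
$$\psi(a,b)=\max\Big\{\operatorname{Tr}(B^\circ Z):\begin{pmatrix}\operatorname{Diag}(w)&Z\\Z^T&\operatorname{Diag}(w')\end{pmatrix}\succeq0,\ w\in\mathcal W_a,\ w'\in\mathcal W_b\Big\}.$$
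The rule thus needs $O(\log n)$ SDPs with blocks of order at most $2n$.

**Theorem 3.2.** *A balanced splitting $\sigma_{\rm bal}$ has loss $O(n^{1/4})$.*

*Proof.* Put $\chi(a,b)=\psi(a,b)(ab)^{-1/4}$ and $\kappa_s=\max(s/\sqrt n,\sqrt n/s)^{1/4}$. Monotonicity and (4) give
$$\kappa_a^{-1}\le\chi(a,b)/\chi(\sqrt n,b)\le\kappa_a.$$
Take the geometric mean of this relation and the one with $a,b$ exchanged. Since $q_s=\sqrt s\,\chi(\sqrt n,s)$, we obtain
$$(\kappa_a\kappa_b)^{-1/2}\le\frac{\psi(a,b)}{\sqrt{q_aq_b}}\le(\kappa_a\kappa_b)^{1/2}.\tag{7}$$
Summing geometric series over $\mathcal G_2$ gives $\sum\kappa_s=O(n^{1/8})$ and $\sum\sqrt{\kappa_s}=O(n^{1/16})$.

We next bound the value of (6). By the minimax theorem it equals
$$\max_{w_s\in\mathcal W_s}\ \inf_{B_1,B_2}\operatorname{Tr}\big(W(B_1+B_2)\big),\qquad W=\sum_s\operatorname{Diag}(w_s)/q_s.$$
Fix the $w_s$ and let $M=P(W+\varepsilon I)P$, which is invertible on $e^\perp$. Conjugate the positive and negative parts of $M^{1/2}B^\circ M^{1/2}$ by $M^{-1/2}$. This gives a feasible pair of cost at most $\|M^{1/2}B^\circ M^{1/2}\|_*$.

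Let $R$ be the vertical stack of the matrices $(\operatorname{Diag}(w_s)/q_s)^{1/2}$, so that $(RP)^T(RP)=PWP$. As $\varepsilon\to0$, the last norm tends to $\|RB^\circ R^T\|_*$. Bounding this by the sum over its blocks, we find that the value of (6) is at most
$$\sum_{a,b}\frac{\psi(a,b)}{\sqrt{q_aq_b}}\le\Big(\sum_s\sqrt{\kappa_s}\Big)^2=O(n^{1/8}).$$

Finally, let $m$ be the diagonal of $B_1+B_2$ for $\sigma_{\rm bal}$. For every splitting $\sigma$, (5), (7) and Lemma 2.3 give
$$\sum_{a,b}\frac{g_{\sigma_{\rm bal}}(a,b)}{g_\sigma(a,b)}\le3\Big(\sum_s\sqrt{\frac{\kappa_s\tau_s(m)}{q_s}}\Big)^2\le3\Big(\sum_s\kappa_s\Big)\sum_s\frac{\tau_s(m)}{q_s}=O(n^{1/4}).$$
Theorem 2.4 completes the proof. □

If $B$ is reduced, then $(E/n,0)$ lies in every model, so $0\le-\mu\le\omega$. Lemma 2.2(ii) now yields a statement about the lower bounds themselves.

**Corollary 3.3.** *If $B$ is reduced, then for every $A$ and every pure splitting $\sigma$,*
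$$|\mu(A,\sigma_{\rm bal})|\le O(n^{1/4})\,|\mu(A,\sigma)|.$$
*The same holds for the orthogonal splitting with $O(\sqrt n)$ in place of $O(n^{1/4})$.*

### 3.3 Matching examples

Let $p=2\lfloor n/4\rfloor$, let $z_j=e_{2j-1}-e_{2j}$ for $j\le p$, and let $y=z_2+\dots+z_p$. Define the reduced matrices
$$B=z_1y^T+yz_1^T,\qquad A_s=\sum_{j=1}^s\big(z_{2j-1}z_{2j}^T+z_{2j}z_{2j-1}^T\big),\qquad s\in\{1,p/2\}.$$

**Theorem 3.4.** *For these matrices the following statements hold in the basic model.*

*(i) For each $s$, some pure non-redundant splitting has $\omega(A_s,\sigma)\le24\sqrt s$. For $s=1$ its bound equals the optimal value $-8$.*

*(ii) Every splitting satisfies $|\mu(A_1,\sigma)|\cdot|\mu(A_{p/2},\sigma)|=\Omega(n)$. Hence every rule with one splitting has loss $\Omega(n^{1/4})$.*

*(iii) The orthogonal, one-matrix and sum-matrix splittings of [14] all give $\mu(A_1,\sigma)=-\Omega(\sqrt n)$.*

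*(iv) Exchanging the two matrices does not help. With cost matrix $B$, every splitting of $A_1$ gives a bound $-\Omega(\sqrt n)$, and every splitting of $A_{p/2}$ gives a bound $-\Omega(n)$.*

*Proof.* Each of $A_s$ and $B$ is carried to its negative by a permutation of the indices. Thus $\mu=-\omega/2$ throughout.

(i) For $t>0$ take
$$B_{1,2}=\tfrac12\big(\sqrt t\,z_1\pm y/\sqrt t\big)\big(\sqrt t\,z_1\pm y/\sqrt t\big)^T.\tag{8}$$
The two ranges are distinct lines, so the splitting is non-redundant. We have $\tau_{4s}(m_i)\le t+2s/t$. Since $A_s$ has norm $2$ and is supported on $4s$ indices, (2) gives $|\operatorname{Tr}(A_sV_i)|\le2\tau_{4s}(m_i)$. The choice $t=\sqrt s$ proves the width bound. For $s=t=1$ we have $\tau_4(m_i)=2$, so $\mu\ge-8$. The transposition of the first two indices attains $-8$.

(ii) Let $\sigma$ be any splitting and $x=z_1+\dots+z_{2s}$. The matrix $V=\tau_{4s}(m_i)xx^T/(4s)$ is admissible in Lemma 2.2: let $X$ average the $4s$ largest entries of $m_i$ into the first $4s$ positions. Since $x^TA_sx=8s$,
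$$\tau_{4s}(m_i)\le4\,\omega(A_s,\sigma),\qquad i=1,2.\tag{9}$$
By Lemma 2.3,
$$2\sqrt{p-1}=\|z_1y^T\|_*\le\psi(4,2p)\le24\sqrt{\omega(A_1,\sigma)\,\omega(A_{p/2},\sigma)}.$$
By (i), $\omega^*(A_1,B)\,\omega^*(A_{p/2},B)=O(\sqrt n)$. So the product of the two ratios $\omega/\omega^*$ is $\Omega(\sqrt n)$.

(iii) The orthogonal splitting is (8) with $t=\sqrt{p-1}$, and (9) applies. The other two splittings have $B_1=0$. They minimize $\operatorname{Tr}B_2$ over families containing $\|B\|I-B$, so $\operatorname{Tr}B_2\le2n\sqrt{p-1}$. From $B_2=ue^T+eu^T+\operatorname{Diag}(d)-B$ we get
$$z_1^TB_2y=-4(p-1),\qquad y^TB_2y=\sum_{j\ge2}z_j^TB_2z_j\le2\operatorname{Tr}B_2.$$
Also $z_1^TB_2z_1\le2\tau_4(m_2)$. The Cauchy–Schwarz inequality gives $\tau_4(m_2)\ge2(p-1)^{3/2}/n$. Apply (9).

(iv) Now let $m_i$ belong to a splitting of $A_s$. Since $\|A_s\|_*=4s$, Lemma 2.3 with $a=b=4s$ gives $\tau_{4s}(m_i)\ge2s/3$ for some $i$.

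For $s=1$, some entry of $m_i$ is at least $1/6$. Then $V=xx^T/6$ is admissible in Lemma 2.2 for every unit vector $x$, because any probability vector is a column of some $X\in\mathcal D$. Thus $\Gamma\ge\|B\|/6=\Omega(\sqrt n)$.

For $s=p/2$, take $X=E/n$ and $V=\bar m_i(z_1+y)(z_1+y)^T$. This gives $\Gamma\ge8(p-1)\bar m_i=\Omega(n)$. □

So Theorems 3.1 and 3.2 and Corollary 3.3 are tight up to constants. The data can be made nonnegative by adding multiples of $E-I$, which leaves $\omega^*$ unchanged.

**Remark 3.5.** Corollary 3.3 cannot be extended to all splittings, which is why we use the width in general. Let $4\mid n$, and take $A_{p/2}$ as the matrix $B$ to be split. Let $A=xx^T-\frac n{n-1}P$ with $x\in\{\pm1\}^n$ and $e^Tx=0$. By (2), the splitting with $(B_1,B_2)=(B+2I,0)$ has $\mu(A,\sigma)\ge-2n$, and the one with $(0,2I-B)$ has $\mu(-A,\sigma)\ge-2n$. Yet every splitting has some $\bar m_i\ge1/6$, so $\omega(A,\sigma)=\Omega(n^2)$ by Lemma 2.2. Thus a diagonal shift adapted merely to the sign of $A$ can gain a factor $\Omega(n)$ on one side.

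## 4 Rules with Several Splittings

### 4.1 Upper bounds

**Theorem 4.1.** *For every integer $L\ge1$ there are*

*(i) a rule with at most $L^2$ splittings and joint loss $O(L^2n^{1/L})$;*

*(ii) a rule with at most $8^L$ splittings and separate loss $O(L^2n^{2/L})$.*

*Proof.* Let $r=(2n)^{1/L}$, so that $|\mathcal G_r|\le L$.

(i) For each pair $a,b\in\mathcal G_r$, choose a splitting that minimizes $g_\sigma(a,b)$ within a factor $2$. Apply Theorem 2.4.

(ii) A *template* is a pair of functions $f_1,f_2:\mathcal G_r\to\mathbb Z$ whose successive increments lie in $\{0,1\}$, with $f_1(1)=0$ and $|f_2(1)|\le L$. There are at most $(2L+1)4^{L-1}\le8^L$ templates. For each, choose a splitting that minimizes $\lambda$, within a factor $2$, subject to
$$\tau_s(m_i)\le\lambda r^{f_i(s)}\qquad(s\in\mathcal G_r,\ i=1,2).$$

Given any $\sigma$, put $p_i(s)=\tau_s(m_i)$. If one of $p_1,p_2$ dominates the other on $\mathcal G_r$, replace both by the larger. In all cases the $p_i$ are now positive and satisfy
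$$\frac1n\le\frac{p_2(1)}{p_1(1)}\le n,\qquad p_i(s)\le p_i(rs)\le rp_i(s),\qquad\sum_i\sqrt{p_i(a)p_i(b)}\le2g_\sigma(a,b).$$
So $f_i(s)=\lceil\log_r(p_i(s)/p_1(1))\rceil$ is a template, and $\sigma$ is feasible for it with $\lambda=p_1(1)$. The splitting $\sigma'$ chosen for this template has $g_{\sigma'}\le4rg_\sigma$ on $\mathcal G_r\times\mathcal G_r$. Apply Theorem 2.4 to $\{\sigma'\}$. □

In particular, intersecting $O(\log^2n)$ splittings gives loss $O(\log^2n)$.

The problems in (ii) are SDPs. For (i) it suffices to solve the SDPs $\min\sum_i(\lambda_i\tau_a(m_i)+\tau_b(m_i)/\lambda_i)$, with $\lambda_1,\lambda_2$ ranging over the powers of two in $[1/(2\sqrt n),2\sqrt n]$.

### 4.2 Lower bounds for the full models

For a splitting $\sigma$, scalars $\alpha,\beta$ and vectors $u',d'$, put
$$F=\alpha B_1+\beta B_2+u'e^T+eu'^T+\operatorname{Diag}(d'),$$
$$Y_F=\alpha Y_1+\beta Y_2+Xu'e^T+eu'^TX^T+\operatorname{Diag}(Xd').$$
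Let $\operatorname{lo}(F)$ and $\operatorname{hi}(F)$ list the least and greatest off-diagonal entries of the rows of $F$. Let $\mathcal L_2(F)$ list the Euclidean norms of the rows. The *cuts for $F$* are
$$(X\operatorname{lo}(F))_j\le(Y_F)_{jj'}\le(X\operatorname{hi}(F))_j\quad(j\ne j'),\qquad\mathcal L_2(Y_F)\le X\mathcal L_2(F).\tag{10}$$
The *full model* $\mathcal F^+(\sigma)$ adds (10) for every such $F$. It contains all the cuts of SDRMS-SVD, SDRMS-SUM and SDRMS-ONE in [14].

**Theorem 4.2.** *Fix $k\ge2$. Each of the following statements holds for infinitely many $n$.*

*(i) There is a reduced $B$ such that, for any $k$ splittings $\sigma_1,\dots,\sigma_k$ of $B$, some reduced $A\neq0$ satisfies*
$$\min\Big\{\operatorname{Tr}(AY):(X,Y)\in\bigcap_j\mathcal F^+(\sigma_j)\Big\}\le-\Omega_k\big(n^{1/(320\sqrt k)}\big)\,\omega^*(A,B).$$

*(ii) There is a reduced $B$ such that, for any $k$ splittings of $B$, some reduced $A\ne0$ satisfies*
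$$\max_j\ \min\{\operatorname{Tr}(AY):(X,Y)\in\mathcal F^+(\sigma_j)\}\le-\Omega_k\big(n^{1/(320\log_2k)}\big)\,\omega^*(A,B).$$

*In both cases the left side is negative.*

The optimal value of these QAPs lies in $[-\omega^*,0]$. The theorem therefore bounds from below both the widths and the gaps to the optimum.

The proof enlarges a small matrix until cuts and diagonal shifts no longer help. Let $\nu\ge2$, $N=(24\nu^3)^3$ and $n=\nu N$. We divide the indices into $\nu$ blocks of size $N$. For each block $j$, choose unit vectors $\xi_{j1},\dots,\xi_{jN}$ forming a regular simplex centered at the origin of $\mathbb R^{N-1}$, such that
$$|\xi_{ja}^T\xi_{j'b}|\le N^{-1/3}\qquad(j\ne j').\tag{11}$$
Independent random rotations achieve this. By the standard estimate for spherical caps, each of the fewer than $n^2$ inequalities fails with probability at most $2\exp(-(N-1)N^{-2/3}/2)<n^{-2}$.

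For a symmetric $\nu\times\nu$ matrix $H$, let $H^\sharp$ be the $n\times n$ matrix with entries $H_{jj'}\,\xi_{ja}^T\xi_{j'b}$. The map $H\mapsto H^\sharp$ preserves positive semidefiniteness. It sends matrices with zero diagonal to reduced matrices. Since $\sum_a\xi_{ja}\xi_{ja}^T=\frac N{N-1}I$,
$$\operatorname{Tr}(G^\sharp H^\sharp)=\frac{N^2}{N-1}\operatorname{Tr}(GH).\tag{12}$$

Fix $z\in\{\pm1\}^N$ with zero sum. The following lemma is proved in Appendix 1.

**Lemma 4.3.** *Let $C$ be a symmetric $\nu\times\nu$ matrix with zero diagonal and $C_{12}=1$, and let $B=C\otimes zz^T$. For every splitting $\sigma$ of $B$ there is $c\in\mathbb R^\nu_+$ with $4c_jc_{j'}\ge C_{jj'}^2$ and the following property.*

*Let $X'$ be doubly stochastic of order $\nu$. Let $x,y\in\mathbb R^\nu$ have disjoint supports and satisfy $x_j^2+y_j^2\le\min\{\nu,(X'c)_j/2\}$ for all $j$. Then*
$$(X,H^\sharp)\in\mathcal F^+(\sigma),\qquad H=2(xy^T+yx^T),$$
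*where $X$ depends only on $X'$.*

*Proof of Theorem 4.2.* Fix integers $L,q\ge2$ with $q^L>k$. Let $\rho\ge2$ be an integer and $R=\rho^{q-1}$. Take disjoint sets $I_l,J_l$, $l=1,\dots,L$, with
$$|I_l|=R^{4l-4},\qquad|J_l|=R^{4l-2},$$
and let $\nu$ be their total size. Let $C$ have entries $|I_l|^{-1/2}$ between $I_l$ and $J_l$, and zeros elsewhere. Number the indices so that $C_{12}=1$, and put $B=C\otimes zz^T$.

Consider the $q^L$ vectors $t$ with $t_l\in R^{2l-2}\{1,\rho,\dots,\rho^{q-1}\}$. They satisfy $|I_l|\le t_l^2\le|J_l|$. For each $t$ choose sets $U_l\subseteq J_l$ of size $t_l^2$. Let $G$ have entries $(t_lt_{l'})^{-3/2}$ on $U_l\times U_{l'}$ for $l\ne l'$, and zeros elsewhere. Put $A_t=G^\sharp$.

We first give a good splitting for $A_t$. Let
$$f_l^\pm=\sqrt{t_l/|I_l|}\,\mathbf 1_{I_l}\pm t_l^{-1/2}\mathbf 1_{J_l},\qquad B_{1,2}=\tfrac12\sum_lf_l^\pm(f_l^\pm)^T\otimes zz^T.$$
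This is a pure splitting, and
$$\tau_{Nt_l^2}(m_i)\le\frac N2\sum_{p=1}^L\Big(t_p\min\Big\{1,\frac{t_l^2}{|I_p|}\Big\}+\frac{\min\{t_l^2,|J_p|\}}{t_p}\Big)\le NLt_l.$$
Indeed, the term $p=l$ equals $2t_l$. A term with $p<l$ is at most $2R^{2p}\le2t_l$. A term with $p>l$ is at most $2t_l^2R^{3-2p}\le2t_l$.

The submatrix of $A_t$ belonging to $U_l\times U_{l'}$ has norm $\frac N{N-1}(t_lt_{l'})^{-1/2}$. So (2) and (3) give $|\operatorname{Tr}(A_tV_i)|\le2NL^3$, and
$$\omega^*(A_t,B)\le8NL^3.\tag{13}$$

Now let $\sigma$ be any splitting, with $c$ as in Lemma 4.3. Put $\gamma_l=|I_l|\min_{j\in I_l}c_j>0$. Then $c_j\ge1/(4\gamma_l)$ on $J_l$. There is at most one $t$ such that
$$\eta_l:=\max\{\gamma_l/t_l,\ t_l/\gamma_l\}<\sqrt\rho\quad\text{for all }l.$$
Since $k<q^L$, we can fix a $t$ for which each of the $k$ given splittings has some $\eta_l\ge\sqrt\rho$.

Let $X'$ be the average of $2L$ doubly stochastic matrices, two for each $l$. In the first, the rows in $U_l$ are uniform on a fixed set of size $t_l^2$ containing $I_l$. The second is the identity. For $j\in U_l$,
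$$(X'c)_j\ge\frac1{2L}\Big(\frac{\gamma_l}{t_l^2}+\frac1{4\gamma_l}\Big)\ge\frac{\eta_l}{8Lt_l}.$$

For each given splitting choose $l$ with $\eta_l\ge\sqrt\rho$, and any $l'\ne l$. Since $\eta_{l'}\ge1$ and $\rho\le\nu$, Lemma 4.3 applies with
$$x=\rho^{1/4}(16Lt_l)^{-1/2}\mathbf 1_{U_l},\qquad y=-(16Lt_{l'})^{-1/2}\mathbf 1_{U_{l'}}.$$
We have $\operatorname{Tr}(GH)=-\rho^{1/4}/(4L)$. By (12) and (13), the feasible point $(X,H^\sharp)$ has value
$$\operatorname{Tr}(A_tH^\sharp)\le-\frac{N\rho^{1/4}}{4L}\le-\frac{\rho^{1/4}}{32L^4}\,\omega^*(A_t,B).$$
Moreover $n=24^3\nu^{10}=O_L(\rho^{40L(q-1)})$, so $\rho^{1/4}=\Omega_L(n^{1/(160L(q-1))})$.

For (ii), take $q=2$ and $L=\lfloor\log_2k\rfloor+1\le2\log_2k$. For (i), take $L=2$ and $q=\lfloor\sqrt k\rfloor+1$. Then $\{l,l'\}=\{1,2\}$, and $H$ is the same for both choices of $l$. So one point $(X,H^\sharp)$ lies in all $k$ full models. Letting $\rho\to\infty$ finishes the proof. □

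Combining Theorems 4.1 and 4.2, and using Theorem 3.2 for $k<8$, we obtain the following.

**Corollary 4.4.** *Let $\lambda_k(n)$ be the infimum of the losses of rules with at most $k\ge2$ splittings. Then $\limsup_{n\to\infty}\log\lambda_k(n)/\log n$ is $\Theta(1/\sqrt k)$ for the joint loss and $\Theta(1/\log k)$ for the separate loss. The same holds if the rules use the full models, with $\omega^*$ still defined by the basic model.*

## 5 Conclusions

In the basic model, changing the auxiliary problem improves the worst-case loss of the minimal trace principle from $\Theta(n^{1/2})$ to $\Theta(n^{1/4})$. No rule that chooses one splitting from $B$ can do better. Further progress requires knowledge of $A$ or several splittings. In the worst case, several splittings are far more effective when intersected than when solved separately.

These results concern worst-case instances, and we have not tested the balanced splitting on QAPLIB. The constants in the exponents of Corollary 4.4 remain open, as does the exact exponent for one splitting in the full model.

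## Appendix 1: Proof of Lemma 4.3

We first show that the cuts leave room around the barycenter. Let $\bar F$ be the average of $QFQ^T$ over $Q\in\Pi$.

**Lemma A.1.** *Let $T$ and $\Delta$ be reduced, with $|T_{jj'}|\le1$ and $|\Delta_{jj'}|\le|\operatorname{Tr}(TF)|/(2n^2)$ for all $j,j'$. Then $X=E/n$ and $Y_F=\bar F+\Delta$ satisfy (10).*

*Proof.* Let $r_j$ be the mean of the off-diagonal entries in row $j$ of $F$, and let $\phi_j$ be their mean absolute deviation from $r_j$. Then
$$|\operatorname{Tr}(TF)|=\Big|\sum_{j\ne j'}T_{jj'}(F_{jj'}-r_j)\Big|\le n^2\bar\phi,$$
so $|\Delta_{jj'}|\le\bar\phi/2$. The off-diagonal entries of $\bar F$ equal $\bar r$. Since $\operatorname{hi}(F)_j\ge r_j+\phi_j/2$ and $\operatorname{lo}(F)_j\le r_j-\phi_j/2$, the entrywise cuts hold.

Row $j$ of $F$ has norm at least $(F_{jj}^2+(n-1)(r_j^2+\phi_j^2))^{1/2}$. By convexity, the mean row norm is at least $(\bar F_{11}^2+(n-1)(\bar r^2+\bar\phi^2))^{1/2}$. This bounds every row norm of $\bar F+\Delta$, because corresponding rows of $\bar F$ and $\Delta$ are orthogonal. □

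We now prove Lemma 4.3. Superscripts denote $N\times N$ blocks, and $E_N,P_N$ are the analogues of $E,P$ of order $N$. Define $v_i\in\mathbb R^\nu$ and $\delta_i$ by
$$(v_i)_j=\operatorname{Tr}(P_NB_i^{jj})/N,\qquad\delta_i=\nu\bar m_i/N.$$
Then $0\le(v_i)_j\le\operatorname{Tr}(PB_i)/N=\nu\bar m_i=N\delta_i$.

*Step 1: a base point.* As in the proof of [14, Theorem 2.5], we average over permutations. Let $Q$ be the following random permutation matrix. With probability $1/2$ it is uniform. Otherwise it permutes the blocks by a random permutation with mean $X'$, which exists by Birkhoff's theorem, and then shuffles each block uniformly and independently. Put
$$X=\mathbb EQ=\tfrac12\big(X'\otimes E_N/N+E/n\big),\qquad\tilde Y_i=\mathbb E\,QB_iQ^T.$$
This point is feasible, and $\mathbb E\,QBQ^T=0$.

By invariance under shuffles, $\tilde Y_i$ is the sum of a blockwise constant matrix and $\bigoplus_j\lambda_jP_N$, where
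$$\lambda_j=\frac{N}{2(N-1)}(X'v_i)_j+\frac n{2(n-1)}\bar m_i.$$
The matrix $XB_iX^T$ is blockwise constant, and the ranges of such matrices are orthogonal to that of $\bigoplus_jP_N$. Since $\tilde Y_i-XB_iX^T\succeq0$, it follows that
$$\tilde Y_i-XB_iX^T\succeq\bigoplus_j\lambda_jP_N\succeq\operatorname{Diag}\big(\tfrac12X'v_i+\tfrac14\bar m_ie\big)^\sharp.$$

We will take $Y_i=\tilde Y_i+\Delta_i^\sharp$, where the $\Delta_i$ have zero diagonal and $\Delta_1-\Delta_2=H$. Then $Y=H^\sharp$. The constraints of the basic model hold provided that
$$\Delta_i+\operatorname{Diag}\big(\tfrac12X'v_i+\tfrac14\bar m_ie\big)\succeq0,\qquad i=1,2.\tag{14}$$

*Step 2: directions allowed by the cuts.* Let
$$w_\pm=\frac{(e_1\pm e_2)\otimes z}{\sqrt2N},\qquad K=\frac{\operatorname{Diag}(e_1+e_2)^\sharp}{2N^2},\qquad T^\pm=\pm(w_\pm w_\pm^T-K).$$
Every $T$ in the segment $[T^-,T^+]$ is reduced, has entries of absolute value at most $N^{-2}$, and satisfies $\operatorname{Tr}(TB)=1$. Call the pairs $\theta=(\operatorname{Tr}(TB_1),\operatorname{Tr}(TB_2))$ arising from such $T$ *allowed*. They satisfy $\theta_1-\theta_2=1$.

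Since $K\preceq P/N^2$, we have $\operatorname{Tr}(T^+B_i)\ge-\delta_i$ and $\operatorname{Tr}(T^-B_i)\le\delta_i$. Hence, for each $i$, some allowed $\theta$ has $|\theta_i|\le\delta_i$.

We claim that all cuts hold if
$$\Delta_i=\theta_iH'+\theta_i'H''\qquad(i=1,2),\tag{15}$$
where $\theta,\theta'$ are allowed and the entries of $H',H''$ are at most $3\nu$ in absolute value.

Fix $F$, let $D=\alpha\Delta_1+\beta\Delta_2$, and let $T$ maximize $|\operatorname{Tr}(TF)|$ over the segment. By (15), the entries of $D$ are at most $6\nu|\operatorname{Tr}(TF)|$ in absolute value. By (11), those of $2D^\sharp$ are at most
$$\frac{|\operatorname{Tr}(TF)|}{2\nu^2}=\frac{|\operatorname{Tr}(N^2TF)|}{2n^2}.$$
So $(E/n,\bar F+2D^\sharp)$ satisfies (10) by Lemma A.1. Our point $(X,Y_F)$ is the midpoint of this point and an average of points $(Q,QFQ^T)$. The cuts are convex, which proves the claim.

*Step 3: choice of $c$ and $\Delta_i$.* Put $\varepsilon=1/(16\nu)$. We distinguish two cases, depending only on $\sigma$.

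Suppose first that $\max(\delta_1,\delta_2)\ge\varepsilon$. By symmetry assume $\delta_1\le\delta_2$. Take an allowed $\theta$ with $|\theta_1|\le\delta_1$. Then $|\theta_2|\le1+\delta_2$, so $|\theta_i|\le2\delta_i/\varepsilon$ for both $i$. Set $\Delta_i=\theta_iH$. The entries of $H$ are at most $2\nu$ in absolute value, so (15) holds. Also $\|H\|\le\nu^2$, so
$$\|\Delta_i\|\le32\nu^4\bar m_i/N\le\bar m_i/4,$$
which gives (14). In this case any $c\ge0$ with $4c_jc_{j'}\ge C_{jj'}^2$ will do.

Suppose next that $\delta_1,\delta_2<\varepsilon$. Define PSD matrices $C_i$ by $(C_i)_{jj'}=z^TB_i^{jj'}z/N^2$, and put $c_j=\max_i(C_i)_{jj}$. Off the diagonal we have $C_1-C_2=C$, so $4c_jc_{j'}\ge C_{jj'}^2$. If $s_j$ is the sum of the entries of $d$ in block $j$, then
$$(C_1-C_2)_{jj}=-\frac{s_j}{N^2}=\frac{(v_1-v_2)_j}{N-1},$$
and this is at most $2\varepsilon$ in absolute value. Since $zz^T/N\preceq P_N$,
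$$(v_i)_j\ge(C_i)_{jj}\ge c_j-2\varepsilon.$$
From $C_{12}=1$ we get $\max(c_1,c_2)\ge1/2$. Hence $\nu\bar m_i\ge1/2-2\varepsilon\ge1/4$, that is, $\bar m_i/4\ge\varepsilon$. Consequently
$$\tfrac12X'v_i+\tfrac14\bar m_ie\ge\tfrac12X'c.$$

Let $\Delta_1$ and $\Delta_2$ be the off-diagonal parts of $(x+y)(x+y)^T$ and $(x-y)(x-y)^T$. Then $\Delta_1-\Delta_2=H$, and (14) holds because $x_j^2+y_j^2\le(X'c)_j/2$.

Finally, choose allowed $\theta,\theta'$ with $|\theta_2|<\varepsilon$ and $|\theta_1'|<\varepsilon$. The $2\times2$ matrix with columns $\theta$ and $-\theta'$ differs from $I$ by less than $\varepsilon$ in each entry. Its inverse therefore has absolute row sums at most $2$. The entries of $\Delta_i$ are at most $\nu$ in absolute value, so (15) has a solution with entries at most $2\nu$ in absolute value. All cuts hold, and the lemma is proved. □
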